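# A polynomial Turing kernel for bounded imbalance network flow with fractional supplies

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network flow; Fractional supplies; Bounded total imbalance; Kernelization; Semidefinite programming

## Abstract

The bounded imbalance problem asks for a cheapest integer flow whose total violation of the node supplies is within a budget. It is NP-hard, and it can be solved by $2^\kappa$ minimum cost flow computations when $\kappa$ supplies are fractional. We solve it in deterministic polynomial time given an oracle for subset-sum instances of $\kappa^{O(1)}$ bits. This holds for every network, with all numbers encoded in binary. A single such instance suffices for the decision version if rational arithmetic has unit cost. It also suffices, with one-sided error, if the running time may be polynomial in the largest absolute cost.

## 1. Introduction

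We study how much of a network is responsible for the hardness of integer flow with fractional supplies. An integer flow cannot meet a fractional supply, so some nodes are left with an imbalance. Hochbaum, Levin and Rao [11] proved that the problem is polynomial when the imbalance is penalized in the objective. They also proved that it is NP-hard when the total imbalance is bounded by a constraint. The latter problem is called BI-MCNF.

Their hardness proof encodes subset-sum in a star with fractional leaves. Their algorithm guesses a rounding direction at each of the $\kappa$ fractional nodes, and solves a minimum cost network flow problem (MCNF) on the whole network for every guess. The hard instances thus have about $\kappa$ nodes, while a general instance may be arbitrarily larger. We ask whether the rest of the network adds any difficulty that cannot be removed in polynomial time.

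This is a question about kernelization. A *polynomial kernel* is a polynomial time algorithm that replaces an instance by an equivalent one of $\kappa^{O(1)}$ bits. A *polynomial Turing kernel* solves the instance in polynomial time using an oracle for instances of $\kappa^{O(1)}$ bits, see e.g. [5].

The closest earlier results compress a graph relative to a few terminals when there are no arc costs. Kratsch and Wahlström [15] do so for vertex cuts and disjoint paths, and Koana and Kumabe [14] recently obtained a deterministic kernel along these lines. Wahlström [22] and Assadi, Khanna, Li and Tannen [3] compress cycle and matching problems by eliminating the non-terminal part of a Tutte matrix. Costs can be placed in the exponents of such a matrix, but the degrees of the remaining entries then grow with the network and its costs. The method of Frank and Tardos [8] shortens numbers and gives kernels for knapsack problems [7]. Applied to a flow problem, it gives lengths polynomial in the number of arcs rather than in $\kappa$. Weights can be a real obstacle: storing the minimum cuts among $k$ terminals of a weighted graph may require $2^{\Omega(k)}$ space [16]. Other related work gives algorithms for an $\ell_1$ constraint with an integer center [20], and for matroids with linear constraints having small coefficients [6].

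Our main result, Theorem 5.3, is a deterministic polynomial Turing kernel for BI-MCNF, with no restriction on the network or on the magnitude of the numbers. The queries are subset-sum instances, so by [11, Theorem 3.1] they may be taken to be BI-MCNF instances on stars. In this sense the hardness construction of [11] accounts for all the difficulty of the problem.

Theorem 5.4 reduces the decision version to a single small instance in three settings: with unit cost arithmetic, in randomized pseudo-polynomial time, and in randomized polynomial time up to a factor $1+\varepsilon$ when costs and lower bounds are non-negative. We do not obtain an exact ordinary kernel in polynomially many bit operations for arbitrary costs.

The proof has three ingredients.

- The rounding decisions are modeled by $k=2\kappa$ unit arcs. Optimal flows for all $2^k$ settings of these arcs can be chosen in an affine space of dimension at most $k^2$.
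- Within such a space, an optimal flow is recovered in polynomial time from a semidefinite program whose size depends only on $k$.
- The space is found without enumerating the settings. The optimal potential of each node has a small program of its own, so complementary slackness on one arc, for all settings at once, is a question of size $k^{O(1)}$.

Several ideas come from elsewhere. The dimension bound uses a Schur complement as in [3,22], and it reflects the principle that passing to valuations does not increase dimension [4,21]. Discarding linearly dependent polynomial constraints is the method of Jansen and Pieterse [12]. The semidefinite program is exact for the same reason as the first theta body of a two-level polytope [9]. Growing a hypothesis from counterexamples follows the model of Angluin [2].

Formally, the input consists of a loopless directed graph $G=(V,A)$, integer costs $c_{ij}$, finite integer bounds $l_{ij}\le u_{ij}$, rational supplies $b(i)$ and a rational budget $B$. Write $\mathrm{net}_i(x)$ for the outflow minus the inflow at node $i$. The problem is

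$$
\begin{array}{lll}
\text{(BI-MCNF)}\quad & \min & \sum_{(i,j)\in A}c_{ij}x_{ij}\\
& \text{s.t.} & \sum_{i\in V}|\mathrm{net}_i(x)-b(i)|\le B,\\
& & l_{ij}\le x_{ij}\le u_{ij},\ \ x_{ij}\text{ integer}\qquad\forall (i,j)\in A.
\end{array}
$$

We also allow the input to name nodes of integer supply that must be exactly balanced. The decision version asks for a solution of cost at most a given integer $K$. The case $\kappa=0$ is polynomial [11], and we assume $\kappa\ge1$.

**Paper overview.** Subsection 1.1 describes an application. Section 2 reduces BI-MCNF to a circulation problem with $2\kappa$ distinguished arcs. Section 3 proves the dimension bound. Section 4 turns a low-dimensional subspace into small integer and semidefinite programs. Subsection 5.1 gives the Turing kernel, and Subsection 5.2 gives the reductions to a single instance.

**Notation.** The fractional part of $b(i)$ is $\{b(i)\}$, the set of nodes with fractional supply is $U$, and $C=\max|c_{ij}|$. We write $t^+=\max\{t,0\}$, and $\mathrm{poly}(\cdot)$ for a quantity bounded by a fixed polynomial. A norm without a subscript is Euclidean. Time is measured in bit operations unless stated otherwise.

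### 1.1. Matching with bounded proportional imbalance

Consider an observational study with $n$ treated units and a covariate whose $i$-th level contains $\ell_i$ of them. We wish to select $q$ controls and assign them to treated units at minimum total distance, while keeping the proportions of the levels close to $\ell_i/n$.

A source of supply $q$ is joined to the treated units, with bounds on the number of controls that each may receive. Treated units are joined to controls by arcs whose costs are the distances. Each control is joined to its level by an arc of capacity 1, and level $i$ has demand $q\ell_i/n$. Only the level nodes may be unbalanced.

The total imbalance is $q$ times the proportional imbalance of [11], and $\kappa$ is at most the number of levels. Our result reduces this problem to questions whose size is polynomial in the number of levels, whatever the number of units and the precision of the distances.

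## 2. Reducing BI-MCNF to a port network

Let $D=(N,E)$ be a loopless directed multigraph with $m$ arcs and non-negative integer costs $c_e$. Let $P\subseteq E$ be a set of $k\ge1$ arcs, called *ports*. A *circulation* is a vector $x\in\{0,1\}^E$ that conserves flow at every node, and its *pattern* is its restriction $x_P$. We call $D$ a *port network* if every $y\in\{0,1\}^P$ is the pattern of a circulation.

A circulation is *optimal for $y$* if it is a cheapest one with pattern $y$. Finding one is an MCNF problem.

**Lemma 2.1.** *In polynomial time we can either show that a BI-MCNF instance is infeasible, or compute a port network with $k=2\kappa$ ports, integers $c_0$ and $\Omega\ge1$, and a rational inequality $a\cdot y\le a_0$, with the following property. For every number $K$, the instance has a solution of cost at most $K$ if and only if some circulation $x$ satisfies*

$$a\cdot x_P\le a_0,\qquad c\cdot x\le\min\{K-c_0,\ \Omega-1\}.\tag{2.1}$$

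*Such a circulation is converted into such a solution in polynomial time. The costs of the port network are at most $(C+1)\,\mathrm{poly}(|V|,|A|)$. If the original costs and lower bounds are non-negative, then $c_0\ge0$.*

**Proof.** Since $\sum_i\mathrm{net}_i(x)=0$, the imbalance constraint is equivalent to

$$\sum_{i\in V}(\mathrm{net}_i(x)-b(i))^+\le B',\qquad B'=\tfrac12\Big(B-\sum_i b(i)\Big).\tag{2.2}$$

If $B'<0$ the instance is infeasible. For integer $x$, the $i$-th term of (2.2) is the minimum of $(1-\{b(i)\})p_i+q_i$ subject to

$$\mathrm{net}_i(x)\le\lfloor b(i)\rfloor+p_i+q_i,\qquad p_i\in\{0,1\},\qquad q_i\in\mathbb Z_{\ge0},\tag{2.3}$$

where we fix $p_i=0$ for $i\notin U$.

Let $h_0=(\lfloor B'\rfloor-\kappa)^+$. Form a network $G'$ by adding nodes $r$ and $s$ to $G$. Node $i\in V$ has supply $\lfloor b(i)\rfloor$, node $s$ has supply 0, and node $r$ has supply $-\sum_i\lfloor b(i)\rfloor$. Add the following arcs, all with cost 0 and lower bound 0.

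- For $i\in U$, a port $(r,i)$ of capacity 1, carrying $p_i$.
- For each node $i$ that may be unbalanced, an arc $(s,i)$ carrying $q_i$ and an arc $(i,r)$ carrying the slack in (2.3). Their capacity is $|\sum_j\lfloor b(j)\rfloor|+\kappa+\lfloor B'\rfloor$.
- An arc $(r,s)$ of capacity $h_0$, and $\kappa$ parallel ports $(r,s)$ of capacity 1, carrying $p'_1,\dots,p'_\kappa$.

We claim that the solutions of BI-MCNF are exactly the restrictions to $A$ of the feasible integer flows of $G'$ that satisfy

$$h_0+\sum_jp'_j+\sum_{i\in U}(1-\{b(i)\})p_i\le B'.\tag{2.4}$$

A feasible flow of $G'$ satisfies (2.3) and $\sum_iq_i\le h_0+\sum_jp'_j$, so (2.4) implies (2.2). Conversely, given a solution of BI-MCNF, take minimizing $p_i,q_i$, and let $h=\sum_iq_i\le\lfloor B'\rfloor$. Use $(h-h_0)^+\le\kappa$ of the ports $(r,s)$. The slacks sum to $\sum_i\lfloor b(i)\rfloor+\sum_ip_i+h$, so all capacities are respected. If $h\ge h_0$, then (2.4) is (2.2). If $h<h_0$, then $h_0>0$, hence $h_0+\kappa\le B'$ and (2.4) holds as well.

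Now solve MCNF on $G'$ without (2.4). If it is infeasible, so is the instance. Otherwise let $x^0$ be an optimal integer flow, of cost $c_0$. Compute integer shortest path potentials for which all residual arcs have non-negative reduced cost [1].

The ports of $D$ are the residual arcs of the ports of $G'$, one for each. For every other residual arc, of residual capacity $t$, put $\min\{t,k\}$ parallel copies in $D$. All arcs receive their reduced costs. Adding a circulation of $D$ to $x^0$ gives a feasible flow of $G'$, whose cost is $c_0$ plus the cost of the circulation.

Conversely, the difference between a feasible integer flow and $x^0$ decomposes into simple residual cycles, each carrying one unit and having non-negative cost. At most $k$ of them contain a port. Dropping the others preserves the port values, does not increase the cost, and leaves a circulation of $D$.

The port flows are obtained from the pattern by complementing the coordinates on which $x^0$ is 1. Hence (2.4) becomes an inequality $a\cdot y\le a_0$.

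Finally, let $\Omega$ be one plus the total cost of the arcs of $D$, and add an *artificial* reverse arc of cost $\Omega$ for each port. Every pattern is now attained, and a circulation avoids the artificial arcs exactly when it costs at most $\Omega-1$. The last two assertions follow from the construction. □

## 3. The optimal circulations span few dimensions

Fix a port network and let $E_0=E\setminus P$. A *transition* is a pair of arcs $(e,f)$ such that the head of $e$ is the tail of $f$.

Let $y$ be a pattern with support $I\subseteq P$. A *routing* of $y$ is a permutation $\sigma$ of $E_0\cup I$ such that, for each $e$, either $(e,\sigma(e))$ is a transition or $\sigma(e)=e\in E_0$. The arcs moved by $\sigma$ form a circulation $x(\sigma)$ with pattern $y$. Every circulation with pattern $y$ arises in this way, by pairing its entering and leaving arcs at each node.

Give the transitions positive integer weights $w(e,f)\le w_{\max}$, and let $w(\sigma)$ be the total weight of the transitions of $\sigma$. A pattern $y$ is *isolated* if it has a unique lightest routing, denoted $\sigma_y$. The zero pattern is always isolated, by the identity permutation.

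We use the following consequence of lattice basis reduction [17].

**(LLL)** *Given a basis of an integer lattice and an integer $\rho\ge1$, one can find in polynomial time a number $d\ge0$ and $d$ linearly independent lattice vectors of length at most $2^d\rho$, whose span contains every lattice vector of length at most $\rho$.*

Indeed, take a reduced basis $v_1,v_2,\dots$ with Gram–Schmidt vectors $v_i^*$. Let $d$ be the last index with $\|v_d^*\|\le\rho$, or 0 if there is none. Lattice vectors outside the span of $v_1,\dots,v_d$ are longer than $\rho$, and $\|v_i\|^2\le2^{d-1}\|v_d^*\|^2$ for $i\le d$.

**Lemma 3.1.** *Given $w$, we can compute at most $k^2$ integer vectors, of $\mathrm{poly}(m)$ bits each, whose span contains $x(\sigma_y)$ for every isolated $y$. The computation uses $\mathrm{poly}(m,\log w_{\max})$ arithmetic operations and comparisons on rationals, and $\mathrm{poly}(m,w_{\max})$ bit operations.*

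**Proof.** Set

$$\rho=3m^2,\quad\beta=2^m\rho,\quad\Lambda=(m+2)(m\beta)^m,\quad\theta=\frac1{8m\Lambda},\quad\tau=\frac{\theta}{m!}.$$

We first find a space of dimension at most $k^2$ that is close to all the vectors $x(\sigma_y)$.

Define an $E\times E$ matrix $M$ by $M_{ef}=\tau^{w(e,f)}$ for transitions, $M_{ee}=1$ for $e\in E_0$, and zero elsewhere. Let $M_y$ be its principal submatrix on $E_0\cup I$. In particular, $M_0$ is indexed by $E_0$. Then

$$\det M_y=\sum_{\sigma\text{ a routing of }y}\mathrm{sgn}(\sigma)\,\tau^{w(\sigma)}.$$

For $e\in E_0$, the $(e,e)$ cofactor is the same sum restricted to the routings that fix $e$.

Suppose $y$ is isolated and put $x=x(\sigma_y)$. There are at most $m!$ routings, and every routing other than $\sigma_y$ is heavier by at least 1. After division by $\mathrm{sgn}(\sigma_y)\tau^{w(\sigma_y)}$, the determinant is therefore within $\theta$ of 1, and the cofactor is within $\theta$ of $1-x_e$. Hence $M_y$ is invertible and

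$$\big|(M_y^{-1})_{ee}-(1-x_e)\big|\le4\theta\qquad\forall e\in E_0.\tag{3.1}$$

This applies also to the zero pattern, so we may define

$$L=M_0^{-1}M_{E_0P},\qquad R=M_{PE_0}M_0^{-1},\qquad S=M_{PP}-M_{PE_0}M_0^{-1}M_{E_0P}.$$

These matrices do not depend on $y$. For $i,j\in P$ define $J^{ij}\in\mathbb Q^E$ by

$$J^{ij}_e=-L_{ei}R_{je}\ \ (e\in E_0),\qquad J^{ij}_i=S_{ji},\qquad J^{ij}_e=0\ \ (e\in P\setminus\{i\}).$$

Let $\mathcal J$ be the real span of these $k^2$ vectors.

For an isolated $y\ne0$ the submatrix $S_{II}$ is invertible, because $\det M_y=\det M_0\det S_{II}$. Consider

$$g=\sum_{i,j\in I}(S_{II}^{-1})_{ij}\,J^{ij}\in\mathcal J.$$

On the ports, $g$ equals $y$. By the block inversion formula, the $E_0\times E_0$ block of $M_y^{-1}$ is $M_0^{-1}+L_{E_0I}S_{II}^{-1}R_{IE_0}$. Therefore

$$g_e=(M_0^{-1})_{ee}-(M_y^{-1})_{ee}\qquad\forall e\in E_0,$$

and (3.1) gives $|g_e-x_e|\le8\theta$. With $\Pi$ the orthogonal projection onto $\mathcal J^\perp$, we obtain

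$$\|\Pi\,x(\sigma_y)\|\le1/\Lambda\qquad\text{for every isolated }y.\tag{3.2}$$

Next we pass from closeness to containment. Compute $\Pi$ by Gaussian elimination. Its entries lie in $[-1,1]$, so binary search gives an integer matrix $Q$ that is entrywise within 1 of $\Lambda\Pi$. Then $\|(Q-\Lambda\Pi)v\|\le m\|v\|$ for all $v$.

Apply (LLL) with the bound $\rho$ to the lattice $\{(v,Qv):v\in\mathbb Z^E\}$, and let $(v_1,Qv_1),\dots,(v_d,Qv_d)$ be the output. For $x=x(\sigma_y)$, inequality (3.2) gives

$$\|(x,Qx)\|\le\sqrt m+1+m\sqrt m\le\rho.$$

So $x$ lies in the span of $v_1,\dots,v_d$.

It remains to show that $d\le k^2$. The vectors $v_i$ are linearly independent, with $\|v_i\|\le\beta$ and $\|\Pi v_i\|\le(m+1)\beta/\Lambda$. Let $X$ be the matrix with these columns. The Gram determinant of $X$ is a positive integer, and the singular values of $X$ are at most $m\beta$. Its smallest singular value is therefore at least $(m\beta)^{-(m-1)}$.

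If $d>k^2$, some unit vector $\xi\in\mathbb R^d$ has $X\xi\in\mathcal J^\perp$. Then

$$\|X\xi\|=\|\Pi X\xi\|\le m(m+1)\beta/\Lambda<(m\beta)^{-(m-1)},$$

a contradiction.

Each entry of $M$ is computed by repeated squaring and has $\mathrm{poly}(m)\,w_{\max}$ bits. The matrix $Q$ is obtained from $M$ by linear algebra and binary search, and it has $\mathrm{poly}(m)$ bits. Both complexity bounds follow. □

Suppose there are $t$ transitions, and give the $j$-th transition $(e,f)$ the weight

$$w(e,f)=2^{t+1}c_e+2^j.\tag{3.3}$$

Distinct routings then have distinct weights, so every pattern is isolated. Moreover, $x(\sigma_y)$ is optimal for $y$. Lemma 3.1 therefore yields the following theorem.

**Theorem 3.2.** *For every port network with $k$ ports, some subspace of dimension at most $k^2$ contains an optimal circulation for every pattern. In particular, if each pattern has a unique optimal circulation, these circulations span at most $k^2$ dimensions.*

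The order $k^2$ cannot be improved. Take ports $(t_i,s_i)$ for $1\le i\le k$, and all arcs $(s_i,t_j)$, with cost 1 when $i=j$ and cost 0 otherwise. The patterns with one or two ones have unique optimal circulations, and these $k(k+1)/2$ vectors are linearly independent.

## 4. Small programs for a subspace

Call a subspace $W\subseteq\mathbb Q^E$ of dimension $d$ *short* if its vectors conserve flow and it is given by an integer basis with entries of absolute value at most $2^{d+k}$. In particular, a subspace given by a basis of circulations is short. We show that optimization over $W$ can be expressed in $\mathrm{poly}(d,k)$ bits. The case $d=0$ is trivial, so let $d\ge1$.

Choose $d$ arcs on which the basis is nonsingular, and let $z\in\mathbb Q^d$ be the vector of values on these arcs. The vectors of $W$ are then $x=\Phi z$, where the row of $\Phi$ for arc $e$ is denoted $\varphi_e$. By Cramer's rule, the entries of $\Phi$ have a common denominator, and this denominator and all numerators are bounded by

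$$\Delta=d!\,2^{d(d+k)}.$$

The cost of $\Phi z$ is $\gamma\cdot z$, where $\gamma=\sum_ec_e\varphi_e$.

Introduce a symmetric $d\times d$ matrix of variables $Z$, and for each arc $e$ the equation

$$\varphi_e^{\mathsf T}Z\varphi_e=\varphi_e\cdot z.\tag{4.1}$$

These are homogeneous linear equations in $d(d+3)/2$ unknowns. As in [12], Gaussian elimination finds a set $E^*$ of at most that many arcs whose equations imply all the others. The *summary* of $W$ is the list of the vectors $\varphi_e$ for $e\in E^*\cup P$. It has $\mathrm{poly}(d,k)$ bits.

To shorten the remaining numbers we use the theorem of Frank and Tardos [8].

**(FT)** *Given $\gamma\in\mathbb Q^n$ and a positive integer $t$ in binary, one can find in polynomial time an integer vector $\bar\gamma$ of $\mathrm{poly}(n,\log t)$ bits such that $\bar\gamma\cdot u$ and $\gamma\cdot u$ have the same sign for all integer $u$ with $\|u\|_1\le t$.*

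### 4.1. An integer program

**Lemma 4.1.** *Given a short subspace $W$, a rational inequality $a\cdot y\le a_0$ and a rational $T$, we can compute in polynomial time a subset-sum instance of $\mathrm{poly}(d,k)$ bits. It is a YES instance if and only if $W$ contains a circulation $x$ with $a\cdot x_P\le a_0$ and $c\cdot x\le T$. Some coordinates of $x_P$ may also be prescribed.*

**Proof.** Substituting $Z=zz^{\mathsf T}$ in (4.1) shows that $\Phi z$ is a circulation exactly when

$$(\varphi_e\cdot z)^2=\varphi_e\cdot z\qquad\forall e\in E^*.\tag{4.2}$$

In that case $z\in\{0,1\}^d$. The question is thus whether there are binary vectors $z,y$ that satisfy (4.2), the prescribed values, and

$$\varphi_e\cdot z=y_e\ \ (e\in P),\qquad a\cdot y\le a_0,\qquad\gamma\cdot z\le T.$$

Apply (FT) to $(a,a_0)$ with $t=k+1$, and to $(\gamma,T)$ with $t=d+1$. This preserves the binary solutions and leaves a system of $\mathrm{poly}(d,k)$ bits. The feasibility of such systems is in NP, and subset-sum is NP-complete [13]. □

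### 4.2. A semidefinite program

The Turing kernel needs to compute the best circulation of a given pattern from the summary in polynomial time. The linear program that describes it has the feasible region

$$\mathcal R(y)=\{z\in\mathbb R^d:\ 0\le\varphi_e\cdot z\le1\ \ (e\in E),\quad\varphi_e\cdot z=y_e\ \ (e\in P)\}\subseteq[0,1]^d.$$

The summary may omit almost all of these inequalities. We recover them from a single semidefinite constraint.

**Lemma 4.2.** *There is a deterministic polynomial time algorithm that maps a summary, a pattern $y$ and a vector $g\in\mathbb Z^d$ to a vector in $\{0,1\}^d$, with the following guarantee. If $g\cdot z$ has a unique minimizer $z^*$ over $\mathcal R(y)$, and $\Phi z^*$ is a circulation, then the output is $z^*$.*

**Proof.** Let $\mathcal A$ be the affine space of symmetric matrices

$$Y=\begin{pmatrix}1&z^{\mathsf T}\\ z&Z\end{pmatrix}$$

that satisfy (4.1) for $e\in E^*$ and $\varphi_e\cdot z=y_e$ for $e\in P$. If $\mathcal A$ is empty, output 0. Under the hypothesis, $\mathcal A$ contains the positive semidefinite 0/1 matrix $Y^*$ given by $z^*$ and $z^*z^{*\mathsf T}$.

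Every $Y\in\mathcal A$ satisfies (4.1) for all arcs. Hence, for every $e\in E$,

$$\binom{0}{\varphi_e}^{\!\mathsf T}Y\binom{0}{\varphi_e}=\varphi_e\cdot z,\qquad\binom{1}{-\varphi_e}^{\!\mathsf T}Y\binom{1}{-\varphi_e}=1-\varphi_e\cdot z.\tag{4.3}$$

So $Y\succeq0$ implies $z\in\mathcal R(y)$, and the semidefinite program $\min\{g\cdot z:Y\in\mathcal A,\ Y\succeq0\}$ is exact. It need not be strictly feasible, and we solve it through a penalty function.

Let $\nu(Y)=(-\lambda_{\min}(Y))^+$, and multiply the constraints of $\mathcal R(y)$ by the common denominator of $\Phi$. By (4.3), the vector $z$ of any $Y\in\mathcal A$ violates each resulting constraint by at most $\Gamma\nu(Y)$, where $\Gamma=\Delta(1+d\Delta^2)$.

We use the following sensitivity bound [19, Theorem 10.5]. Suppose a feasible system of linear inequalities in $d$ variables has an integer matrix whose subdeterminants are at most $\delta$ in absolute value. Then a point that violates each inequality by at most $\eta$ is within $\ell_\infty$ distance $d\delta\eta$ of a solution. For our constraints, with or without the additional row $g$, the factor $d\delta$ is at most

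$$\Theta=d\cdot d!\,(\Delta+\|g\|_\infty)^d.$$

Apply the bound first to $\mathcal R(y)$. Then apply it to $\mathcal R(y)$ with the added constraint $g\cdot z\le g\cdot z^*$, a system whose only solution is $z^*$. We obtain

$$g\cdot z\ge g\cdot z^*-\|g\|_1\Theta\Gamma\nu(Y),\tag{4.4}$$

$$\|z-z^*\|_\infty\le\Theta\max\{\Gamma\nu(Y),\ g\cdot z-g\cdot z^*\}.\tag{4.5}$$

Define the convex function

$$\psi(Y)=g\cdot z+(\|g\|_1\Theta+1)\,\Gamma\,\nu(Y).$$

We have $\psi(Y^*)=g\cdot z^*$ and $\psi(Y)\ge g\cdot z$. By (4.4), also $\psi(Y)\ge g\cdot z^*+\Gamma\nu(Y)$. Consequently (4.5) gives

$$\|z-z^*\|_\infty\le\Theta\,(\psi(Y)-\psi(Y^*))\qquad\forall Y\in\mathcal A.$$

Parametrize $\mathcal A$ by a subset of the entries of $z$ and $Z$. The parameters of $Y^*$ are 0 or 1, so they lie at distance 1 from the boundary of the cube in which each parameter ranges over $[-1,2]$. The numbers $\Gamma$ and $\Theta$ are computable from the input and have polynomial length, and $\psi$ can be evaluated to any requested number of bits in polynomial time.

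Convex minimization over this cube by the ellipsoid method [10, Theorem 4.3.13] therefore finds, in polynomial time, a matrix $Y\in\mathcal A$ with $\psi(Y)\le\psi(Y^*)+1/(3\Theta)$. Output a 0/1 vector nearest to its vector $z$. Under the hypothesis this is $z^*$. The running time bound does not depend on the hypothesis. □

**Corollary 4.3.** *From a short subspace $W$ we can compute in polynomial time a description, of $\mathrm{poly}(d,k)$ bits, of a map $y\mapsto z(y)\in\{0,1\}^d$ that can be evaluated in $\mathrm{poly}(d,k)$ time. If the optimal circulation for $y$ is unique and belongs to $W$, then it equals $\Phi z(y)$.*

**Proof.** Apply (FT) to $\gamma$ with $t=d\cdot d!\,\Delta^d$. The description consists of the summary and $\bar\gamma$, and $z(y)$ is the output of Lemma 4.2 for $g=\bar\gamma$.

Suppose $\Phi z^*$ is the unique optimal circulation for $y$. The fractional circulations with pattern $y$ form an integral polytope, so $z^*$ is the unique minimizer of $\gamma\cdot z$ over $\mathcal R(y)$.

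Any other vertex $z'$ of $\mathcal R(y)$ lies in $[0,1]^d$ and has a common denominator of at most $d!\,\Delta^d$. So a positive multiple of $z'-z^*$ is an integer vector of $\ell_1$ norm at most $t$, and $\bar\gamma\cdot(z'-z^*)>0$. Hence $z^*$ is also the unique minimizer of $\bar\gamma\cdot z$. □

We call this map the *decoder* of $W$. It is defined for every pattern, including those whose optimal circulation is not in $W$.

## 5. Kernels for BI-MCNF

By Lemmas 2.1 and 4.1, it remains to find a short subspace of small dimension that contains the relevant optimal circulations.

### 5.1. A deterministic Turing kernel

In this construction, replace the cost of the $j$-th arc $e$ of $D$ by $\tilde c_e=2^{m+1}c_e+2^j$. Distinct arc sets now have distinct costs. Each pattern $y$ has a unique optimal circulation $x^y$, which is also optimal for the original costs.

For each node $v\in N$, form $D^v$ from $D$ by adding a node $o$, an arc $(o,u)$ for every $u\in N$, and a port $(v,o)$, all of cost 0. This is a port network with $k+1$ ports. A circulation of $D^v$ is determined by its pattern and its restriction to $E$, so its optimal circulations are unique as well. Let $F_v(y)$ be the optimal cost in $D^v$ for the pattern $(y,1)$.

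For a circulation $x$ of $D$, numbers $(\pi_v)_{v\in N}$ and an arc $e=(u,v)\in E_0$, consider the conditions

$$x_e=0\ \Rightarrow\ \tilde c_e+\pi_u-\pi_v\ge0,\qquad x_e=1\ \Rightarrow\ \tilde c_e+\pi_u-\pi_v\le0.\tag{5.1}$$

**Lemma 5.1.** *If $x$ has pattern $y$ and some $\pi$ satisfies (5.1) on all of $E_0$, then $x=x^y$. Conversely, (5.1) holds on all of $E_0$ for $x=x^y$ and $\pi_v=F_v(y)$.*

**Proof.** For a circulation $x'$ with the same pattern as $x$, flow conservation gives

$$\tilde c\cdot(x'-x)=\sum_{e=(u,v)\in E_0}(\tilde c_e+\pi_u-\pi_v)(x'_e-x_e).$$

Under (5.1) every term is non-negative, which proves the first assertion.

For the second, consider the residual graph of $x^y$ on the arcs of $E_0$. It has no negative cycle. On $E$, a circulation of $D^v$ with pattern $(y,1)$ differs from $x^y$ by residual cycles and one residual path ending at $v$, possibly empty. Conversely, every such simple path gives a circulation of $D^v$ with this pattern. Hence $F_v(y)-\tilde c\cdot x^y$ is the least length of a residual path ending at $v$. Conditions (5.1) are the triangle inequalities for these lengths. □

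**Lemma 5.2.** *Given a port network with $k$ ports, a deterministic polynomial time algorithm, using an oracle for subset-sum instances of $\mathrm{poly}(k)$ bits, finds at most $k^2$ linearly independent circulations whose span contains an optimal circulation for every pattern.*

**Proof.** We maintain a subspace $W$ for $D$, and a subspace $W^v$ for each $D^v$. Each is given by a basis of optimal circulations of its own network, initially the one for the all-ones pattern. These subspaces are short. By Theorem 3.2, at all times

$$\dim W\le k^2,\qquad\dim W^v\le(k+1)^2.\tag{5.2}$$

At the start of a round, compute the decoder $z(\cdot)$ of $W$ and the decoder $z^v(\cdot)$ of each $W^v$. Let $\gamma^v$ be the cost vector in the coordinates of $W^v$, before the application of (FT). For each pattern $y$ the decoders propose

$$\hat x(y)=\Phi z(y),\qquad\hat\pi_v(y)=\gamma^v\cdot z^v(y,1).$$

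We subject the proposals to $|E_0|+1$ tests. The first requires that $\hat x(y)$ be a circulation with pattern $y$. The test for an arc $e\in E_0$ requires (5.1) on $e$, for $\hat x(y)$ and $\hat\pi(y)$.

Each test can be evaluated at a given $y$ in $\mathrm{poly}(k)$ time, from $\mathrm{poly}(k)$ bits of data that do not depend on $y$. By (4.2), the first test needs only the summary and the decoder of $W$. The test for $e=(u,v)$ needs $\varphi_e$, the decoders of $W$, $W^u$ and $W^v$, and the sign of

$$\tilde c_e+\gamma^u\cdot z^u(y,1)-\gamma^v\cdot z^v(y,1).$$

The decoded vectors are binary. So this sign is preserved when (FT) is applied to $(\tilde c_e,\gamma^u,\gamma^v)$ with $t=2(k+1)^2+1$.

Whether a given test fails at some $y$ that extends a given partial assignment is therefore an NP question of $\mathrm{poly}(k)$ bits. It reduces in polynomial time to a subset-sum instance of $\mathrm{poly}(k)$ bits. With $k+1$ queries per test, we either find a pattern at which the test fails or learn that none exists.

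If no test fails at any pattern, Lemma 5.1 gives $x^y=\hat x(y)\in W$ for all $y$, and we output the basis of $W$.

Otherwise let $y$ fail a test. By $|N|+1$ MCNF computations, find $x^y$ and the optimal circulation for $(y,1)$ in every $D^v$. If each of them belonged to its current subspace, Corollary 4.3 would give $\hat x(y)=x^y$ and $\hat\pi_v(y)=F_v(y)$ for all $v$. By Lemma 5.1, $y$ would then pass every test. So at least one of them lies outside its subspace. Add each such circulation to the corresponding basis, and begin another round.

By (5.2) there are at most $(|N|+1)(k+1)^2$ rounds, and each takes polynomial time. □

To solve BI-MCNF, apply Lemma 2.1 and then Lemma 5.2. The resulting subspace $W$ contains a circulation satisfying (2.1) whenever $D$ has one.

Apply Lemma 4.1 to $W$ with the unperturbed costs $c$. One query with $T=\Omega-1$ decides feasibility, and binary search over the integers $T\in[0,\Omega-1]$ finds the optimal value. Another $k$ queries fix the coordinates of an optimal pattern, and one MCNF computation gives the circulation and hence the flow. Since $k=2\kappa$, this proves our main result.

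**Theorem 5.3.** *BI-MCNF with $\kappa\ge1$ fractional supplies is solved in deterministic polynomial time given an oracle for subset-sum instances of $\mathrm{poly}(\kappa)$ bits. The bound on the size of the queries is independent of the network and of all numbers in the input. In particular, BI-MCNF parameterized by $\kappa$ has a polynomial Turing kernel.*

Lemma 5.2 makes no use of the budget. The same argument therefore applies to a port network under any condition on its pattern that has a description of $\mathrm{poly}(k)$ bits and can be checked in polynomial time.

### 5.2. Reductions to a single instance

Here we obtain the subspace from Lemma 3.1 and use no oracle. Let $K$ be the threshold of the decision version, apply Lemma 2.1, and set $T=\min\{K-c_0,\Omega-1\}$.

If the lemma reports infeasibility or $T<0$, output a fixed NO instance. If $m\ge2^k$, trying all patterns takes polynomial time, and we output a fixed instance with the correct answer. Assume from now on that $T\ge0$ and $m<2^k$.

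Given transition weights $w$, take the span produced by Lemma 3.1. Compute a basis of the lattice of integer vectors in this span that conserve flow, which takes polynomial time [19, Chapter 5]. Apply (LLL) to this lattice with $\rho=m$. Since $m<2^k$, the result is a short subspace $W(w)$ of dimension at most $k^2$. It contains $x(\sigma_y)$ for every isolated $y$.

We output the instance that Lemma 4.1 gives for $W(w)$, always with the true costs $c$. A YES answer then certifies a circulation of $D$ that meets the budget and the threshold, regardless of $w$. It remains to choose $w$ and the threshold.

*Unit cost arithmetic.* Use the weights (3.3) and the threshold $T$. Then $W(w)$ contains an optimal circulation for every pattern, so the output is equivalent to the input. Since $\log w_{\max}$ is polynomial, so is the number of arithmetic operations. The intermediate numbers may have exponential length.

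*Pseudo-polynomial time.* Let $t$ be the number of transitions, and set

$$w(e,f)=(100tm+1)\,c_e+\zeta(e,f),\tag{5.3}$$

where the $\zeta(e,f)$ are independent and uniform in $\{1,\dots,100t\}$. Use the threshold $T$.

The isolation lemma [18] states that such weights $\zeta$ give any fixed nonempty family of subsets of a $t$-element set a unique lightest member with probability at least $0.99$. Suppose some circulation satisfies (2.1), and fix its pattern $y$. Apply the lemma to the transition sets of the routings of $y$ whose circulations are optimal. All other routings of $y$ are heavier under (5.3). So with probability at least $0.99$, the subspace $W(w)$ contains an optimal circulation for $y$. The running time is polynomial in the input length and $C$.

*Approximation.* Suppose the original costs and lower bounds are non-negative, and let $0<\varepsilon\le1$ be rational. Put $\mu=\lfloor m/\varepsilon\rfloor+m+1$ and define

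$$c'_e=\begin{cases}0&\text{if }c_e=0,\\ \lceil mc_e/(\varepsilon T)\rceil&\text{if }0<c_e\le T,\\ \mu&\text{if }c_e>T.\end{cases}$$

Use (5.3) with $c'$ in place of $c$, and the threshold $T'=\min\{(1+\varepsilon)T,\Omega-1\}$. Now $w_{\max}\le\mathrm{poly}(m,1/\varepsilon)$.

A circulation satisfying (2.1) has $c'$-cost at most $m/\varepsilon+m<\mu$. With probability at least $0.99$, the subspace $W(w)$ contains a $c'$-optimal circulation $x$ with the same pattern. This $x$ uses no arc with $c_e>T$, and in particular no artificial arc. Also $c\cdot x\le(\varepsilon T/m)\,c'\cdot x\le(1+\varepsilon)T$. Hence $c\cdot x\le T'$ and the output is a YES instance.

Conversely, a YES output gives a solution of cost at most $c_0+(1+\varepsilon)(K-c_0)$. This is at most $(1+\varepsilon)K$ because $c_0\ge0$. We have proved the following.

**Theorem 5.4.** *An instance of BI-MCNF with $\kappa\ge1$ fractional supplies and a threshold $K$ can be mapped to one subset-sum instance of $\mathrm{poly}(\kappa)$ bits, and hence to one BI-MCNF instance of that size on a star, in each of the following ways.*

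*(a) Deterministically, with polynomially many arithmetic operations and comparisons on rationals of unrestricted length. The output is equivalent to the input.*

*(b) In randomized time polynomial in the input length and $C$. A NO instance always gives a NO instance, and a YES instance gives a YES instance with probability at least $0.99$.*

*(c) For non-negative costs and lower bounds and a rational $0<\varepsilon\le1$, in randomized time polynomial in the input length and $1/\varepsilon$. If a solution of cost at most $K$ exists, the output is a YES instance with probability at least $0.99$. If no solution of cost at most $(1+\varepsilon)K$ exists, the output is a NO instance. The imbalance budget is not relaxed, and the size bound does not depend on $\varepsilon$.*

Whether (a) can be achieved with polynomially many bit operations remains open.

## References

[1] R.K. Ahuja, T.L. Magnanti, J.B. Orlin, Network Flows: Theory, Algorithms, and Applications, Prentice Hall, 1993.

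[2] D. Angluin, Queries and concept learning, Mach. Learn. 2 (1988) 319–342.

[3] S. Assadi, S. Khanna, Y. Li, V. Tannen, Dynamic sketching for graph optimization problems with applications to cut-preserving sketches, arXiv:1510.03252, 2015.

[4] R. Bieri, J.R.J. Groves, The geometry of the set of characters induced by valuations, J. Reine Angew. Math. 347 (1984) 168–195.

[5] D. Binkele-Raible, H. Fernau, F.V. Fomin, D. Lokshtanov, S. Saurabh, Y. Villanger, Kernel(s) for problems with no kernel: on out-trees with many leaves, ACM Trans. Algorithms 8 (2012) 38.

[6] F. Eisenbrand, L. Rohwedder, K. Węgrzycki, Sensitivity, proximity and FPT algorithms for exact matroid problems, arXiv:2404.03747, 2024.

[7] M. Etscheid, S. Kratsch, M. Mnich, H. Röglin, Polynomial kernels for weighted problems, J. Comput. Syst. Sci. 84 (2017) 1–10.

[8] A. Frank, É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7 (1987) 49–65.

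[9] J. Gouveia, P.A. Parrilo, R.R. Thomas, Theta bodies for polynomial ideals, SIAM J. Optim. 20 (2010) 2097–2118.

[10] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[11] D.S. Hochbaum, A. Levin, X. Rao, Complexity, algorithms and applications of the integer network flow with fractional supplies problem, Oper. Res. Lett. 49 (2021) 559–564.

[12] B.M.P. Jansen, A. Pieterse, Optimal sparsification for some binary CSPs using low-degree polynomials, arXiv:1606.03233, 2016.

[13] R.M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, 1972, pp. 85–103.

[14] T. Koana, S. Kumabe, A deterministic polynomial kernel for odd cycle transversal, arXiv:2609.29141, 2026.

[15] S. Kratsch, M. Wahlström, Representative sets and irrelevant vertices: new tools for kernelization, J. ACM 67 (2020) 16.

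[16] R. Krauthgamer, I. Rika, Mimicking networks and succinct representations of terminal cuts, arXiv:1207.6246, 2012.

[17] A.K. Lenstra, H.W. Lenstra Jr., L. Lovász, Factoring polynomials with rational coefficients, Math. Ann. 261 (1982) 515–534.

[18] K. Mulmuley, U.V. Vazirani, V.V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987) 105–113.

[19] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

[20] A. Shioura, M-convex function minimization under L1-distance constraint, arXiv:1809.03126, 2018.

[21] D. Speyer, B. Sturmfels, The tropical Grassmannian, Adv. Geom. 4 (2004) 389–411.

[22] M. Wahlström, Abusing the Tutte matrix: an algebraic instance compression for the K-set-cycle problem, arXiv:1301.1517, 2013.
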